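\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
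\newcommand{\bEta}{\boldsymbol{\eta}}

\title{\bf A Short Proof of a Non-asymptotic Bound for\\
Closed-Loop System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees relate the length of an experiment to the accuracy of
the model identified from it. For data gathered under feedback, Lee and
Lamperski gave such a guarantee for the REDAR algorithm, which fits a
regularized autoregression and then applies balanced reduction. Their argument
derives exponential tail bounds and integrates them over three regimes. This
paper gives a short, self-contained proof that uses no tail bound. The normal
equations bound the estimation error in terms of the estimate itself. After this
inequality is substituted into itself once, a sixth moment of the sample
covariance suffices. The hypotheses and the parameters entering the constant are
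unchanged, while the finite data term improves from $1/\sqrt T$ to $1/T$ and
holds for every sample size $T$. The model order and reduction terms of the
original bound are not correct as printed. We prove the bound with these terms
corrected, and show that a correction is necessary and that ours is sharp.
\end{abstract}

\section{Introduction}

Many plants can only be observed while a controller is running. Feedback makes
the inputs depend on earlier output noise, which can bias methods designed for
open-loop experiments \cite{ljung}. An established remedy is to estimate a long
vector autoregression with exogenous inputs (a VARX model) and then compress it
to a state-space model \cite{mckelvey,dahlen}.

The work of Lee and Lamperski \cite{lee} bounds the expected prediction error of
one such method, called REDAR, after $T$ samples. Most of its proof concerns the
least-squares step, where the sample covariance may be nearly singular. That
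part proceeds through 1) a Chernoff bound for Gaussian quadratic forms, 2) a
union bound over matrix entries, 3) separate estimates of the inverse sample
covariance for small and large deviations, and 4) a piecewise integration of the
resulting tail.

Related estimates are known in other settings. For scalar autoregressions,
convergence of the moments of the least-squares estimate is shown in
\cite{bhansali}, so a mean-square rate of $1/T$ is classical there. The work in
\cite{goldenshluger}, on which \cite{lee} builds, gives non-asymptotic bounds for
a regularized estimate. The work in \cite{ing} controls prediction error through
moments of the inverse sample covariance. Streamlined high probability bounds
for models with inputs appear in \cite{ziemann}. They rest on the Hanson--Wright
inequality, covering arguments and self-normalized martingales. An elementary
analysis of ridge regression in expectation is given in \cite{mourtada}, but it
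requires independent samples with bounded regressors.

Our contribution is a proof of the REDAR bound that never estimates the inverse
sample covariance or the probability of any event. Lemmas 4--10 of \cite{lee}
are replaced by two short statements, Lemmas~\ref{lem:moment} and~\ref{lem:data}
below. The idea is as follows. Regularization alone keeps the estimate of order
$\sqrt T$. Each use of the normal equations gains a factor of $1/\sqrt T$, so
two uses give an error of order $1/\sqrt T$.

Several ingredients are borrowed. The splitting of the error and the upper bound
on covariances follow \cite{lee}. The approximation in Lemma~\ref{lem:order} is
due to Babenko \cite{babenko}. The rotation in Lemma~\ref{lem:moment} is a
standard Gaussian decoupling device, related to the argument of Maurey and Pisier
\cite{pisier}. Improving a crude moment bound by reusing a perturbation
inequality is an idea applied in \cite{ing} to inverse sample covariances. Here
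it is applied to the regularized estimate, for which the crude bound is
immediate. All of these steps are proved below.

Section~\ref{sec:problem} states the problem and the bound, and compares the
bound with the one printed in \cite{lee}. Section~\ref{sec:proof} contains the
whole proof. Section~\ref{sec:discussion} shows why the printed statement must
be corrected.

\section{Problem and Results}
\label{sec:problem}

Subsections~\ref{ss:notation} and~\ref{ss:setup} fix the notation and the
assumptions, which are those of \cite{lee}. The algorithm and the main result
follow in Subsection~\ref{ss:redar}.

\subsection{Notation and Terminology}
\label{ss:notation}

Bold symbols are random. We write $\|\cdot\|$ for the Euclidean norm and the
matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and
$\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. For a random scalar, vector
or matrix, set $\|\mathbf X\|_6=(\E\|\mathbf X\|_F^6)^{1/6}$. The forward shift
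is $q$, and $\bx_{i:\ell}$ stacks $\bx_i,\dots,\bx_{\ell-1}$. A stationary
process has power $\|\bx\|_\Pow^2=\E\|\bx_t\|^2$. For a stable deterministic
filter $H$, integrating the spectral density gives
\begin{equation}
\label{eq:power}
\|H(q)\bx\|_\Pow\le\|H\|_\infty\|\bx\|_\Pow .
\end{equation}

\subsection{Problem Setup}
\label{ss:setup}

The plant and the controller are
\begin{align*}
\bx_{t+1}&=A\bx_t+B\bu_t+K\be_t, &
\bs_{t+1}&=A^F\bs_t+B_1^F\by_t+B_2^F\bv_t,\\
\by_t&=C\bx_t+\be_t, &
\bu_t&=C^F\bs_t+D_1^F\by_t+D_2^F\bv_t,
\end{align*}
with $\by_t,\be_t\in\R^{n_y}$ and $\bu_t,\bv_t\in\R^{n_u}$. The processes $\be$
and $\bv$ are independent zero-mean Gaussian white noises with covariances
$\Psi$ and $I$. With $\Omega=D_2^F(D_2^F)^\top$, we assume
$\Gamma=\operatorname{diag}(\Psi,\Omega)\succ0$. The closed loop is stable and
in steady state. The plant itself may be unstable.

Put $\bz_t=[\bu_t^\top\ \by_t^\top]^\top$ and $\bd_t=\bz_{t-p:t}$. Let $J$ be
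the closed-loop transfer matrix from the normalized noise
$(\Psi^{-1/2}\be_t,\bv_t)$ to $\bz_t$. Eliminating $\be_t$ from the state
equation gives the steady state Kalman filter,
\[
\by_t=H^\star(q)\bz_t+\be_t,\qquad
H^\star(z)=C(zI-A+KC)^{-1}[B\ \ K].
\]
The finite horizon Kalman filter is $\E[\by_t\mid\bd_t]=G_{OPT}\bd_t$.

\subsection{The REDAR Algorithm and its Prediction Error}
\label{ss:redar}

Given training data $\bz_{1-p:T+1}$, an order $p\ge1$ and parameters
$\alpha,\phi>0$, REDAR first computes
\begin{equation}
\label{eq:ridge}
\bG_T=\operatorname*{argmin}_G\ \sum_{t=1}^T\|\by_t-G\bd_t\|^2+\alpha\|G\|_F^2
\end{equation}
and defines the filter $\bH^A$ by $\bH^A(q)\bz_t=\bG_T\bd_t$. Balanced
truncation \cite{zhou} then produces a stable, strictly proper filter $\bH^R$
with $\|\bH^A-\bH^R\|_\infty\le\phi$. The proof uses no other property of the
reduction. The prediction is $\hat\by_t=\bH^R(q)\bz_t$.

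The generalization error is measured on a test trajectory of the same closed
loop, independent of the training data. This independence is implicit in
\cite{lee}, where it is used to factor the expectation at the start of
Subsection III-D.

Define $n=p(n_u+n_y)$, $m=n+n_y$, and
\[
\beta=\|J\|_\infty^2,\qquad
\lambda=\frac{\lambda_{\min}(\Gamma)^n}{\beta^{n-1}},\qquad
\gamma=\frac{5m\beta+\alpha}{\lambda},\qquad
k=4\gamma^4\Bigl(1+\sqrt{n_y\beta/\alpha}\Bigr)^2 .
\]
As in \cite{lee}, the constant $k$ is determined by $n_u$, $n_y$, $p$, $\alpha$,
$\|J\|_\infty$ and $\lambda_{\min}(\Gamma)$.

\begin{theorem}
\label{thm:main}
Let $L>0$ and $0<\rho<1$ satisfy $\|H^\star(z)\|\le L$ whenever $|z|\ge\rho$.
Then for every $T\ge1$,
\begin{equation}
\label{eq:main}
\E\|\by_t-\hat\by_t\|^2\le\|\be\|_\Pow^2
+2\Bigl((L\rho^{p+1})^2+\phi^2+\frac{kp}{T}\Bigr)\|\bz\|_\Pow^2 .
\end{equation}
\end{theorem}

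For comparison, let $\tau=L\rho^{p+1}/(1-\rho)$. Theorem 1 of \cite{lee} asserts
that, for $T$ beyond a threshold $T_0$,
\begin{equation}
\label{eq:printed}
\E\|\by_t-\hat\by_t\|^2\le\|\be\|_\Pow^2+\tau\|\bz\|_\Pow
+2\phi\|\bz\|_\Pow^2+\frac{2kp}{\sqrt T}\|\bz\|_\Pow^2 .
\end{equation}
This omits squares that are present in the lemmas of that paper, which lead
instead to
\begin{equation}
\label{eq:squared}
\E\|\by_t-\hat\by_t\|^2\le\|\be\|_\Pow^2+\tau^2\|\bz\|_\Pow^2
+2\phi^2\|\bz\|_\Pow^2+\frac{2kp}{\sqrt T}\|\bz\|_\Pow^2 .
\end{equation}
Since $2(L\rho^{p+1})^2=2(1-\rho)^2\tau^2$, Theorem~\ref{thm:main} gives the
following, with $T_0=1$.
\begin{itemize}
\item Inequality \eqref{eq:printed} holds whenever $\phi\le1$ and
$2(1-\rho)^2\tau\|\bz\|_\Pow\le1$. For a given system, the second condition is
met for all large $p$.
\item Inequality \eqref{eq:squared} holds whenever $\rho\ge1-1/\sqrt2$. The
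hypothesis survives an increase of $\rho$, so \eqref{eq:squared} always holds
with $\rho$ replaced by $\max\{\rho,0.3\}$.
\end{itemize}
We do not prove \eqref{eq:printed} or \eqref{eq:squared} without restrictions,
because both are then false. Proposition~\ref{prop:sharp} gives counterexamples.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Subsection~\ref{ss:decomp} separates the effects of the model order, the data
and the reduction. The first is bounded in Subsection~\ref{ss:order}, the second
in Subsections~\ref{ss:means} and~\ref{ss:data}, and the third in
Subsection~\ref{ss:reduction}.

\subsection{Decomposition}
\label{ss:decomp}

On the test trajectory, $\by_t-\hat\by_t=\be_t+\ba_t+\bb_t+\bc_t$, where
\[
\ba_t=H^\star(q)\bz_t-G_{OPT}\bd_t,\qquad
\bb_t=(G_{OPT}-\bG_T)\bd_t,\qquad
\bc_t=(\bH^A-\bH^R)(q)\bz_t .
\]

\begin{lemma}
\label{lem:decomp}
$\E\|\by_t-\hat\by_t\|^2\le\|\be\|_\Pow^2
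+2\E\|\ba_t\|^2+2\E\|\bb_t\|^2+2\E\|\bc_t\|^2$.
\end{lemma}

\begin{proof}
The noise $\be_t$ is independent of the training data and of the past of the
test trajectory. Hence the left side equals
$\|\be\|_\Pow^2+\E\|\ba_t+\bb_t+\bc_t\|^2$, and the last term is at most
$2\E\|\ba_t+\bb_t\|^2+2\E\|\bc_t\|^2$. The same independence gives
$\E[\ba_t\mid\bd_t]=0$. As $\bG_T$ is independent of the test trajectory, it
follows that $\E[\ba_t^\top\bb_t]=0$.
\end{proof}

\subsection{Finite Model Order Error}
\label{ss:order}

\begin{lemma}
\label{lem:order}
$\|\ba\|_\Pow\le L\rho^{p+1}\|\bz\|_\Pow$.
\end{lemma}

\begin{proof}
The rational function $H^\star$ has no poles in $|z|\ge\rho$, so its expansion
$\sum_{i\ge1}H_iz^{-i}$ converges absolutely there. The Poisson kernel
$P(\theta)=\sum_{\ell\in\mathbb Z}\rho^{|\ell|}e^{j\ell\theta}$ is positive and
has mean one. Following \cite{babenko}, define for $|z|=1$
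\[
F(z)=\frac{\rho^{p+1}}{2\pi}\int_0^{2\pi}
H^\star(\rho e^{j\theta}z)\,e^{j(p+1)\theta}P(\theta)\,d\theta
=\sum_{i\ge1}\rho^{(p+1-i)+|p+1-i|}H_iz^{-i}.
\]
The integral shows that $\|F\|_\infty\le L\rho^{p+1}$. The series shows that $F$
and $H^\star$ agree at all lags $i>p$, so $F(q)\bz_t=H^\star(q)\bz_t-G\bd_t$ for
some matrix $G$. Since $\E[\ba_t\mid\bd_t]=0$, the choice $G=G_{OPT}$ minimizes
the power of such a difference. Now apply \eqref{eq:power} to $F$.
\end{proof}

\subsection{Convergence of Empirical Means}
\label{ss:means}

Let $Q=\E[\bd_t\bd_t^\top]$ and $N=\E[\by_t\bd_t^\top]$.

\begin{lemma}
\label{lem:cov}
Any vector of distinct scalar entries of the process $\bz$ has covariance at
most $\beta I$. Moreover, $Q\succeq\lambda I$.
\end{lemma}

\begin{proof}
Take finitely many vectors $w_i$ and let $w(z)=\sum_iw_iz^i$. The first claim
follows from Parseval's identity:
\[
\E\Bigl(\sum_iw_i^\top\bz_i\Bigr)^2
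=\frac1{2\pi}\int_0^{2\pi}\|w(e^{j\theta})^\top J(e^{j\theta})\|^2\,d\theta
\le\beta\sum_i\|w_i\|^2 .
\]

For the second, order the blocks of $\bd_t$ as
$\by_{t-p},\bu_{t-p},\dots,\by_{t-1},\bu_{t-1}$. By Schur complements, $\det Q$
is the product of the determinants of the conditional covariances of the blocks,
each given its predecessors. Each block contains a summand, $\be_i$ or
$D_2^F\bv_i$, that is independent of its other summands and its predecessors.
Its conditional covariance is therefore at least $\Psi$ or $\Omega$,
respectively. Since $Q\preceq\beta I$,
\[
\lambda_{\min}(Q)\,\beta^{n-1}\ge\det Q\ge(\det\Gamma)^p
\ge\lambda_{\min}(\Gamma)^n. \qedhere
\]
\end{proof}

We need two facts about $\|\cdot\|_6$. The triangle inequality in $L^3$, applied
to the sum of the squared entries, gives
\begin{equation}
\label{eq:entries}
\|\mathbf X\|_6^2\le\sum_{i,\ell}\|\mathbf X_{i\ell}\|_6^2 .
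\end{equation}
A standard normal variable has sixth moment $15<(5/2)^3$, so \eqref{eq:entries}
implies
\begin{equation}
\label{eq:gauss}
\|\mathbf X\|_6^2\le\tfrac52\,\E\|\mathbf X\|_F^2
\qquad\text{for zero-mean Gaussian }\mathbf X .
\end{equation}

Collect the training data in the $m\times T$ matrix $\bW$ with columns
$[\bd_t^\top\ \by_t^\top]^\top$, and let
$\bDelta=\frac1T(\bW\bW^\top-\E[\bW\bW^\top])$. By Lemma~\ref{lem:cov}, each row
and each column of $\bW$ has covariance at most $\beta I$.

\begin{lemma}
\label{lem:moment}
$\|\bDelta\|_6\le5m\beta/\sqrt T$.
\end{lemma}

\begin{proof}
Let $\tilde\bW$ be an independent copy of $\bW$. Because $\bW$ is zero-mean
Gaussian, $\bU=(\bW+\tilde\bW)/\sqrt2$ and $\bV=(\bW-\tilde\bW)/\sqrt2$ are
again independent copies of $\bW$. By Jensen's inequality,
\[
T\|\bDelta\|_6\le\|\bW\bW^\top-\tilde\bW\tilde\bW^\top\|_6
=\|\bU\bV^\top+\bV\bU^\top\|_6\le2\|\bU\bV^\top\|_6 .
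\]
An entry of $\bU\bV^\top$ is the inner product of a row $\bg$ of $\bU$ with a
row of $\bV$. Given $\bg$, it is zero-mean Gaussian with variance at most
$\beta\|\bg\|^2$. Applying \eqref{eq:gauss} conditionally, and then to $\bg$,
gives
\[
\|(\bU\bV^\top)_{i\ell}\|_6^2\le\tfrac52\beta\|\bg\|_6^2
\le(\tfrac52\beta)^2\,T .
\]
There are $m^2$ entries, so \eqref{eq:entries} yields
$\|\bU\bV^\top\|_6\le\frac52m\beta\sqrt T$.
\end{proof}

\subsection{Finite Data Error}
\label{ss:data}

\begin{lemma}
\label{lem:data}
For every $T\ge1$, $\ \E\|\bG_T-G_{OPT}\|^2\le k/T$.
\end{lemma}

\begin{proof}
Let $\bQ_T=\frac1T\sum_{t=1}^T\bd_t\bd_t^\top$ and
$\bN_T=\frac1T\sum_{t=1}^T\by_t\bd_t^\top$. The normal equations are
$\bG_T(\bQ_T+\frac\alpha TI)=\bN_T$ and $G_{OPT}Q=N$. Subtract them, keeping the
true covariance on the left:
\[
(\bG_T-G_{OPT})\,Q=(\bN_T-N)-\bG_T\bigl(\bQ_T-Q+\tfrac\alpha TI\bigr).
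\]
Both $\bN_T-N$ and $\bQ_T-Q$ are blocks of $\bDelta$, and $Q\succeq\lambda I$.
With $\bEta=(\|\bDelta\|_F+\alpha/T)/\lambda$, we obtain
\begin{equation}
\label{eq:once}
\|\bG_T-G_{OPT}\|\le\bEta\,(1+\|\bG_T\|).
\end{equation}
In particular, $\|\bG_T\|\le\|G_{OPT}\|+\bEta(1+\|\bG_T\|)$. Inserting this on
the right of \eqref{eq:once} gives
\begin{equation}
\label{eq:twice}
\|\bG_T-G_{OPT}\|\le\bEta\,(1+\|G_{OPT}\|)+\bEta^2(1+\|\bG_T\|).
\end{equation}

Three quantities appear on the right. First, Lemma~\ref{lem:moment} gives
$\|\bEta\|_6\le\gamma/\sqrt T$. Second, Lemma~\ref{lem:cov} gives
$\|N\|\le\beta$ and $\lambda\le\beta$, so
$1+\|G_{OPT}\|\le2\beta/\lambda\le\gamma$. Third, comparison with $G=0$ in
\eqref{eq:ridge} gives $\alpha\|\bG_T\|_F^2\le\sum_{t=1}^T\|\by_t\|^2$, so
$\|\bG_T\|_6\le2\sqrt{Tn_y\beta/\alpha}$ by \eqref{eq:gauss}. Take root mean
squares in \eqref{eq:twice} and use H\"older's inequality with
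$\frac12=\frac16+\frac16+\frac16$:
\begin{align*}
\bigl(\E\|\bG_T-G_{OPT}\|^2\bigr)^{1/2}
&\le\gamma\|\bEta\|_6+\|\bEta\|_6^2\,(1+\|\bG_T\|_6)\\
&\le\frac{\gamma^2}{\sqrt T}
+\frac{\gamma^2}{T}\Bigl(1+2\sqrt{Tn_y\beta/\alpha}\Bigr)
\le\sqrt{\frac kT}. \qedhere
\end{align*}
\end{proof}

On the test trajectory, $\bd_t$ is independent of $\bG_T$ and
$\E\|\bd_t\|^2=p\|\bz\|_\Pow^2$. Therefore
\begin{equation}
\label{eq:b}
\E\|\bb_t\|^2\le\frac{kp}{T}\|\bz\|_\Pow^2 .
\end{equation}

\subsection{Model Reduction Error}
\label{ss:reduction}

Given the training data, $\bH^A-\bH^R$ is a fixed stable filter of norm at most
$\phi$. Hence \eqref{eq:power} gives $\E\|\bc_t\|^2\le\phi^2\|\bz\|_\Pow^2$.
Substituting this bound, Lemma~\ref{lem:order} and \eqref{eq:b} into
Lemma~\ref{lem:decomp} proves Theorem~\ref{thm:main}. \qed

\section{Discussion}
\label{sec:discussion}

This section accounts for the differences between \eqref{eq:main} and the
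statement in \cite{lee}. It is not needed for the proof above.

\begin{proposition}
\label{prop:sharp}
Let the reduction step return the balanced truncation of least order that meets
the tolerance. Under the hypotheses of Theorem~\ref{thm:main}, each of
\eqref{eq:printed} and \eqref{eq:squared} can fail for all large $T$, whatever
the value of $k$. Furthermore, in \eqref{eq:main} neither the factor $2$ on
$(L\rho^{p+1})^2$ nor the factor $2$ on $\phi^2$ can be lowered while the other
is kept.
\end{proposition}

\begin{proof}
Take $n_u=n_y=1$, $p=2$ and $\Psi=1$. For $r\ge2$, $M>0$ and $\epsilon>0$, let
\[
\bu_t=\epsilon\bv_t,\qquad \by_t=\epsilon h(q)\by_t+\be_t,\qquad
h(z)=(r^2-1)z^{-1}+rz^{-2}-Mz^{-3}.
\]
With state $\bx_t=\by_{t-3:t}$, this system has the form of
Subsection~\ref{ss:setup} and is stable for small $\epsilon$. Here
$H^\star=[0\ \ \epsilon h]$, and every $\rho\in(0,1)$ is admissible with
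\[
L\rho^3=\epsilon\bigl(M+r\rho+(r^2-1)\rho^2\bigr).
\]
Write $\mathcal E_T=\E\|\by_t-\hat\by_t\|^2-\|\be\|_\Pow^2
=\E\|\ba_t+\bb_t+\bc_t\|^2$.

\emph{1) Failure of \eqref{eq:printed}.}
Fix one such stable system and $\rho$. Lemma~\ref{lem:cov} with horizon $3$
shows that $\by_{t-3}$ is not a linear function of $\bd_t$, so
$\|\ba\|_\Pow>0$. Orthogonality of $\ba_t$ and $\bb_t$ gives
$\mathcal E_T^{1/2}\ge\|\ba\|_\Pow-\phi\|\bz\|_\Pow$. Choose $\phi$ so small
that the right side exceeds $\sqrt{3\phi}\,\|\bz\|_\Pow$.

Now multiply $\be$ and $D_2^F$ by $\sigma>0$. This multiplies $\ba$ and $\bz$ by
$\sigma$ and leaves $\tau$ unchanged. Hence
$\mathcal E_T\ge3\phi\|\bz\|_\Pow^2$ for all $\sigma$ and $T$. Once $\sigma$ is
so large that $\phi\|\bz\|_\Pow>\tau$, this contradicts \eqref{eq:printed} for
all large $T$.

\emph{2) A lower bound.}
Return to $\Psi=1$ and set $\phi=\mu\epsilon$. As $\epsilon\to0$, the spectral
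density of $\by$ tends uniformly to $1$. Thus $\|\bz\|_\Pow\to1$, and the finite
horizon Kalman filter divided by $\epsilon$ tends to $[0\ \ h^A]$, where
$h^A(z)=(r^2-1)z^{-1}+rz^{-2}$. The Hankel matrix of $h^A$ is
$\left[\begin{smallmatrix}r^2-1&r\\ r&0\end{smallmatrix}\right]$. Its
eigenvalues are $r^2$ and $-1$, with leading eigenvector $(r,1)$. The
first-order balanced truncation and its coefficient at lag $3$ are therefore
\[
h^R(z)=\frac{r^4}{(1+r^2)z-r},\qquad
\kappa=\Bigl(\frac{r^2}{1+r^2}\Bigr)^3 .
\]
The leading Hankel singular value is simple, so the first-order truncation is
continuous in the filter coefficients near $[0\ \ h^A]$. If
\begin{equation}
\label{eq:orderone}
\|h^A-h^R\|_\infty<\mu<\|h^A\|_\infty,
\end{equation}
then order one is selected whenever $\bH^A/\epsilon$ is close to $[0\ \ h^A]$.

Since $\bu$ and $\by$ are independent, $\mathcal E_T$ is at least the minimum of
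the spectral density of $\by$ times the mean square of the coefficient of
$\by_{t-3}$ in $(H^\star-\bH^R)(q)\bz_t$. By Lemma~\ref{lem:data},
$\bG_T\to G_{OPT}$ in probability. Under \eqref{eq:orderone}, Fatou's lemma thus
gives
\begin{equation}
\label{eq:lower}
\liminf_{\epsilon\to0}\ \liminf_{T\to\infty}\ \mathcal E_T/\epsilon^2
\ge(M+\kappa)^2 .
\end{equation}

\emph{3) Failure of \eqref{eq:squared}.}
Take $r=2$, $M=20$, $\mu=3$ and $\rho=10^{-3}$. Summing absolute values of
coefficients gives $\|h^A-h^R\|_\infty<2$, while $\|h^A\|_\infty=5$. So
\eqref{eq:orderone} holds, and the right side of \eqref{eq:lower} is
$20.512^2>420$. However, \eqref{eq:squared} would bound the left side by
$(20.002003/0.999)^2+18<419$.

\emph{4) Sharpness.}
Take $M=1$ and $\mu>1$. As $r\to\infty$, we have $\kappa\to1$, and the
coefficients of $h^A-h^R$ at lags other than $3$ have absolute sum $O(1/r)$. So
\eqref{eq:orderone} holds for large $r$, and the right side of \eqref{eq:lower}
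tends to $4$. Suppose that \eqref{eq:main} held with factors $c_1$ and $c_2$ on
the two terms in question. Letting $\rho\to0$ for each $r$ would give
$c_1+c_2\mu^2\ge4$. Letting $\mu\to1$ gives $c_1+c_2\ge4$.
\end{proof}

\begin{remark}
The failure of \eqref{eq:squared} traces to Lemma 1 of \cite{lee}, which treats
$\ba_t$ as orthogonal to $\bb_t+\bc_t$. A reduced filter generally has infinite
memory, so $\bc_t$ need not be a function of $\bd_t$. Lemma~\ref{lem:decomp}
uses only the orthogonality to $\bb_t$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} works with $\lambda$ replaced by any
positive lower bound on $\lambda_{\min}(Q)$, and $k$ is then polynomial in $p$
and $1/\lambda$. The determinant bound is conservative. It serves to express $k$
through the parameters listed in \cite{lee}. That paper uses
$\lambda_{\min}(\Gamma)$ itself as the lower bound, which is not valid in
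general. For example, $\by_t=\be_t$ and $\bu_t=\by_t+\bv_t$, with $\Gamma=I$ and
$p=1$, give $\lambda_{\min}(Q)=(3-\sqrt5)/2<1$.
\end{remark}

\section{Conclusion}

The generalization bound for REDAR, in corrected form, follows from two uses of
the normal equations and one Gaussian moment estimate. The argument needs no
concentration inequality and no minimum sample size, and it yields a finite data
term of order $1/T$. Feedback enters that term only through the two covariance
bounds of Lemma~\ref{lem:cov}.

\end{document}
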